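# Point identification of vaccine waning from recurrent episodes when infections go undetected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccine efficacy can decline during a trial because protection wanes, because susceptible individuals are depleted, or because placebo recipients acquire natural immunity faster. The challenge effect isolates the first cause, but first-episode data only bound it. We show that a single placebo controlled trial with recurrent episodes point identifies the challenge effect, in a non-parametric model where exposure, the force of infection and an unknown share of infections are unobserved. Individual waning curves may have any shape, and natural immunity may differ between individuals. We assume that contacts are conditionally Poisson with bounded total rates, that the vaccine acts by blocking contacts, and that placebo contact rates are proportional across individuals. Natural immunity must be driven by contacts and independent of these rates, it must leave any number of episodes possible, and undetected contacts may enhance later risk only to a limited extent. The same assumptions identify the distribution of individual waning and the outcome of the trial under other exposure patterns. The proof rests on a completeness theorem for perturbed monomials. Under a further independence assumption, and given either the relative force of infection or a bound on the model's constants, we construct finite-sample confidence bands whose width tends to zero.

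## 1. Introduction

Halloran et al. (1997) posed the problem of distinguishing between the causes of time-varying vaccine efficacy (VE). Janvin and Stensrud (2025) gave it a causal formulation. Their *challenge effect* compares vaccine and placebo recipients who are first isolated from the infectious agent and then exposed to it. They derived sharp bounds on this effect from the time to the first episode in a conventional trial.

The bounds are wide when many participants fall ill early, and later work confirms the limits of first episodes. Perényi et al. (2025) test a sharp null hypothesis of constant all-or-nothing protection, but their test does not generally quantify waning. Musta and Mooij (2025) show that the same survival curves can arise when protection wanes in everyone and when it wanes in no one. Ashby et al. (2025) obtain point identification of a related effect from vaccine-irrelevant infections, assuming that the vaccine effect does not vary with unmeasured frailty.

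Many trials also record second and later episodes. These carry information about heterogeneity, but are affected by natural immunity. Current analyses use the conditional frailty model (Box-Steffensmeier and De Boef, 2006; Cheung et al., 2020). For example, Zhao and Cheung (2026) assume a gamma frailty, a waning curve shared by all vaccinees, and immunity determined by the number of *recorded* episodes. They name subclinical infection as a limitation. Identification results for repeated events in econometrics likewise take every event to be observed (Honoré, 1993; Abbring et al., 2003).

In this work, we allow unobserved infections, heterogeneous natural immunity and heterogeneous waning at the same time, with no parametric model for any of them. Our main result is that the challenge effect is then point identified under the five assumptions of Sections 3 and 4. These describe an infection-blocking vaccine against a pathogen that confers incomplete immunity. They are more structural than those of Janvin and Stensrud, but require no exposure measurements, instruments or negative controls.

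### 1.1. Motivating example: malaria vaccines

Janvin and Stensrud (2025, Appendix H) analyzed synthetic data resembling a trial of the RTS,S/AS01 malaria vaccine. The observed VE fell from 0.57 in months 1–5 to 0.17 in months 6–10. The estimated bounds on the later challenge effect were −0.52 and 0.59, which allow both no waning and a complete loss of protection. The investigators of the original trial had offered waning, heterogeneity and natural immunity as possible explanations of the decline. Children in such trials often have several clinical episodes, as well as infections that are never recorded. Can the recorded episodes separate the three explanations?

## 2. Observed data structure

Participants are randomized to vaccine ($A=1$) or placebo ($A=0$), each with positive probability, and followed over $[0,\tau]$. Let $N(t)$ count the recorded episodes by time $t$, and let
$$F_{a,k}(t)=P\{N(t)\ge k\mid A=a\}$$
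be the cumulative incidence of the $k$th episode. We observe i.i.d. copies of $(A,N)$, with no interference or losses to follow-up. All statements can be read conditionally on baseline covariates.

A quantity is *identified* under a set of assumptions if it takes the same value in any two models that satisfy them and give the same law of $(A,N)$.

## 3. Questions and estimands of interest

Let $\eta\ge0$ be a step function on $[0,\tau]$. We write $N^{a,\eta}$ for the episode process under treatment $a$ when exposure at time $t$ is multiplied by $\eta(t)$. Thus $\eta=1$ describes the actual trial, and $\eta=1_I$ isolates participants outside the interval $I$. The challenge effect during $I$ is
$$\mathrm{VE}^{\mathrm{challenge}}(I)=1-\frac{P\{N^{1,1_I}(\tau)\ge1\}}{P\{N^{0,1_I}(\tau)\ge1\}}.$$
This is the estimand of Janvin and Stensrud when the challenge consists of entering the community. Under their assumptions, it also equals their effect of a controlled inoculum.

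Two intervals may involve different amounts of exposure. To remove this difference, we also consider the *per-contact challenge effect* $\mathrm{VE}^{\mathrm{contact}}(I)$, the limit of the same contrast under $\eta=\epsilon1_I$ as $\epsilon\downarrow0$.

### 3.1. Exposure interventions

Call a contact with the infectious agent *effective* if the vaccine does not block it.

**Assumption 1 (Contact model).** Each participant has non-negative measurable processes $Z^0,Z^1$ and a binary sequence $D=(D_1,D_2,\dots)$. Given $(Z^0,Z^1,D)$, effective contacts under $(a,\eta)$ form a Poisson process $K^{a,\eta}$ with intensity $\eta(t)Z^a(t)$, and
$$N^{a,\eta}(t)=D_1+\dots+D_{K^{a,\eta}(t)}.$$
Treatment is independent of these variables, and $N=N^{A,1}$.

Here $D_k$ indicates whether the $k$th effective contact would produce a recorded episode. A zero can be a contact repelled by natural immunity, an asymptomatic infection or an unreported illness. Dependence within $D$ represents both acquired immunity and differences in susceptibility. None of $Z^a$, $K^{a,\eta}$ and $D$ is observed.

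Because $D$ is the same under both treatments, the vaccine acts only by blocking contacts. This is a natural idealization of a pre-erythrocytic malaria vaccine, and it fails for a vaccine that only makes infections milder. Because $D$ is indexed by contacts, the assumption also excludes natural immunity that decays with calendar time during the trial.

## 4. Identification

### 4.1. Identification assumptions

**Assumption 2 (Independent natural history).** $D$ is independent of $(Z^0,Z^1)$.

Two kinds of heterogeneity are permitted. One acts through $(Z^0,Z^1)$ and may be associated with the vaccine response. The other acts through $D$ and may be associated with the acquisition of immunity. The assumption fails if poor responders to the vaccine also acquire natural immunity poorly.

**Assumption 3 (No waning of placebo).** $Z^0(t)=U\lambda(t)$, where $U\ge0$ is random, $P(U>0)>0$, and $\lambda\ge0$ is deterministic.

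We write $\Lambda(t)=\int_0^t\lambda$ and normalize $\Lambda(\tau)=1$. Both $\lambda$ and the law of $U$ are unknown. No similar restriction is placed on $Z^1$. Protection may be leaky or all-or-nothing, and it may be lost gradually or abruptly, at different times in different individuals.

**Assumption 4 (Incomplete immunity).** Let $q_n=P(D_1=\dots=D_n=1)$ and $q_0=1$.

(i) $q_n>0$ for all $n$.

(ii) For some finite $\kappa$, every binary word $w$ with $n$ ones and $j$ zeros satisfies
$$P\{(D_1,\dots,D_{n+j})=w\}\le\kappa^jq_n.$$

Part (i) allows $q_n$ to decrease arbitrarily fast. Part (ii) limits how much an undetected contact can promote later episodes.

For example, let $V$ be any latent type. After $i$ infections, let a contact infect with probability $g_i(V)$, and let that infection be recorded with probability $p_i(V)$. Suppose $s_i=g_ip_i$ is positive and non-increasing in $i$. The $r$th episode is preceded by at least $r-1$ infections. Given $V$, a word with $n$ ones therefore has probability at most $s_0\cdots s_{n-1}$, which is the probability of $n$ initial ones. Averaging over $V$ gives Assumption 4 with $\kappa=1$.

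**Assumption 5 (Bounded contact rates).** For some finite $B$, $\int_0^\tau Z^a(t)\,dt\le B$ w.p. 1 for $a\in\{0,1\}$.

Identification does not require knowledge of $B$ or $\kappa$.

From now on we consider intervals with $\int_I\lambda>0$. Under Assumptions 1–5, inequality (6) in Appendix B gives
$$\mathrm{VE}^{\mathrm{contact}}(I)=1-\frac{E\int_IZ^1}{E\int_IZ^0}.\tag{1}$$
For an early interval $I_1$ and a late interval $I_2$, define the *individual waning ratio*
$$\Psi=\frac{\int_{I_1}Z^1\big/\int_{I_1}\lambda}{\int_{I_2}Z^1\big/\int_{I_2}\lambda}\in[0,\infty].$$
It is defined for participants with $\int_{I_1\cup I_2}Z^1>0$, and $\Psi<1$ means that the participant's own protection waned.

### 4.2. Identification results

**Theorem 1.** Suppose that Assumptions 1–5 hold.

(i) The relative force of infection is identified by
$$\Lambda(t)=\lim_{k\to\infty}\left\{\frac{F_{0,k}(t)}{F_{0,k}(\tau)}\right\}^{1/k}.$$

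(ii) The law of $N^{a,\eta}$ is identified for $a\in\{0,1\}$ and every step function $\eta\ge0$. In particular, $\mathrm{VE}^{\mathrm{challenge}}(I)$ and $\mathrm{VE}^{\mathrm{contact}}(I)$ are point identified for every interval $I$ with $\int_I\lambda>0$.

(iii) The distribution of $\Psi$ among participants for whom it is defined is identified, provided that this group has positive probability.

A proof is given in Appendices A–B. The idea is that natural immunity and depletion both advance with cumulative effective exposure, whereas waning advances with time. Placebo recipients with many episodes reveal $\Lambda$. The placebo arm then shows how episodes accumulate with exposure, and we invert this relation in the vaccine arm.

The inversion is the main difficulty. Any number of hidden contacts can lie behind a given number of episodes, so the moment equations cannot be solved one at a time. Lemma 1 in Appendix A shows that the solution is nevertheless unique. Identification arguments with latent variables often assume such a completeness property (Miao et al., 2018). Here it follows from the model.

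Part (ii) also identifies the all-episode efficacy that the trial would have shown under a different seasonality or transmission intensity. Part (iii) identifies the proportion of incompletely protected vaccinees whose protection wanes, which first episodes leave undetermined.

**Proposition 1.** If any one of Assumptions 2, 3, 4(i) and 5 is removed and the other assumptions are kept, then $\mathrm{VE}^{\mathrm{contact}}(I)$ is not identified, for any interval $I$.

The counterexamples are given in Appendix C. In two of them, changing protection, depletion and natural immunity cancel exactly, so that both arms are homogeneous Poisson processes. We do not know whether Assumption 4(ii) can be removed.

## 5. Estimation

Theorem 1 uses arbitrarily high episode counts. We now give bounds that use finitely many, under one more assumption.

**Assumption 6 (Independent vaccine response).** $Z^1(t)=R(t)Z^0(t)$, where the process $R$ takes values in $[0,1]$ and is independent of $(U,D)$.

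Let $\theta(t)=E\int_0^tR\lambda$. By (1),
$$\mathrm{VE}^{\mathrm{contact}}((s,t])=1-\frac{\theta(t)-\theta(s)}{\Lambda(t)-\Lambda(s)}.$$
For a finite vector of weights $\beta=(\beta_1,\dots,\beta_m)$, define the calibration error in the placebo arm,
$$\Delta(\beta)=\sup_{s\le\tau}\Big|\sum_k\beta_kF_{0,k}(s)-\Lambda(s)\Big|.$$

**Proposition 2.** Under Assumptions 1–3 and 6, for all $\beta$ and $t$,
$$\Big|\sum_k\beta_kF_{1,k}(t)-\theta(t)\Big|\le\Delta(\beta).\tag{2}$$
If Assumptions 4–5 also hold, then $\inf_{m,\beta}\Delta(\beta)=0$.

In words, weights that turn placebo episodes into cumulative exposure also turn vaccine-arm episodes into cumulative unblocked exposure.

Let $\widehat F_{a,k}$ be the empirical cumulative incidence among the $n_a$ participants in arm $a$. For a level $\alpha\in(0,1)$, put
$$\epsilon_{a,k}=\sqrt{\frac{\log\{4k(k+1)/\alpha\}}{2n_a}},\qquad \widehat S_a(t)=\sum_k\beta_k\widehat F_{a,k}(t).$$
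If $\Lambda$ is known, for example from entomological surveillance, set $\Lambda^-=\Lambda^+=\Lambda$. Otherwise, suppose that a constant $c\ge(1+\kappa)B$ is known, and set
$$\Lambda^-(t)=\sup_k\left\{e^{-c}\frac{(\widehat F_{0,k}(t)-\epsilon_{0,k})_+}{\widehat F_{0,k}(\tau)+\epsilon_{0,k}}\right\}^{1/k},\qquad
\Lambda^+(t)=1\wedge\inf_k\left\{e^{c}\frac{\widehat F_{0,k}(t)+\epsilon_{0,k}}{(\widehat F_{0,k}(\tau)-\epsilon_{0,k})_+}\right\}^{1/k},$$
where division by zero gives $\infty$. Define the half-width
$$W(\beta)=\sum_k|\beta_k|(\epsilon_{0,k}+\epsilon_{1,k})+\sup_{s\le\tau}\max\{0,\ \widehat S_0(s)-\Lambda^-(s),\ \Lambda^+(s)-\widehat S_0(s)\}.$$

**Proposition 3.** Suppose that Assumptions 1–6 hold and that $\Lambda$ or $c$ is known. With probability at least $1-\alpha$,
$$\Lambda^-(t)\le\Lambda(t)\le\Lambda^+(t)\quad\text{and}\quad|\widehat S_1(t)-\theta(t)|\le W(\beta)$$
simultaneously for all $t$, $m$ and $\beta$. Furthermore, $\inf_{m,\beta}W(\beta)\to0$ w.p. 1 as $n_0,n_1\to\infty$.

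Since coverage is simultaneous, the weights may be chosen from the data. For fixed $m$, minimizing $W$ is a linear program. Propositions 2 and 3 are proved in Appendix D.

## 6. Example: a vaccine that does not wane

Consider a hypothetical trial with two intervals. Placebo recipients are infected at a constant rate of once per interval, and the vaccine blocks half of all infections at all times. A first infection is recorded with probability $1/2$, and each later one independently with probability $1/4$.

After $x$ expected infections, the probability of no recorded episode is $\frac13e^{-x}+\frac23e^{-x/4}$, and the mean number of episodes is $(x+1-e^{-x})/4$. This gives the following population values.

| Estimand | Interval 1 | Interval 2 |
|---|---|---|
| First-episode VE | 0.42 | 0.37 |
| All-episode VE | 0.45 | 0.40 |
| Bounds of Janvin and Stensrud | 0.42 | [−0.86, 0.73] |
| $\mathrm{VE}^{\mathrm{challenge}}$ | 0.42 | 0.42 |
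| $\mathrm{VE}^{\mathrm{contact}}$ | 0.50 | 0.50 |

Both conventional measures decline, although no one's protection changes. Theorem 1 identifies the last two rows.

Given $k\ge1$ infections, $N$ has mean $(k+1)/4$ and is odd with probability $1/2$. Hence $2N-1\{N\text{ odd}\}$ has mean $k/2$, and the weights $(1,3,1,3,\dots)$ calibrate the placebo arm exactly. The truncated weights $(1,3,1)$ have $\Delta<0.0093$. If $\Lambda$ is known, (2) therefore confines the per-contact effect in interval 2 to $[0.46,0.54]$, using only the first three episodes.

## 7. Discussion

Within the model of Assumptions 1–5, recurrent episodes separate waning from depletion and natural immunity, even when most infections are never seen. This complements the bounds of Janvin and Stensrud, which need less structure and are most informative when episodes are rare.

The result has limits. Point identification relies on the tail of the episode count and on a tail restriction for the frailty. In the latter respect it resembles identification in the mixed proportional hazards model (Elbers and Ridder, 1982). We give no rate of convergence, and convergence may be slow when $\Lambda$ is unknown. The model excludes refractory periods after an episode, natural immunity that decays with time, and vaccine effects on progression to disease. When these are substantial, neither Theorem 1 nor the bounds in Section 5 apply as stated.

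## Appendix A. Completeness of perturbed monomials

We use multi-index notation, with $\mathbb N=\{0,1,\dots\}$, $x^n=\prod_ix_i^{n_i}$, $n!=\prod_in_i!$, $|x|=\sum_i|x_i|$ and $\|x\|=\max_i|x_i|$.

Systems of the form $x^n\varphi_n(x)$ go back to Pincherle, and are classically shown to be bases on sufficiently small complex discs (see Boas, 1940). Such a restriction would confine us to trials with few contacts. The following lemma holds on a real cube of any size.

**Lemma 1.** Let $\mu$ be a finite signed measure on $[0,L]^d$. For $n\in\mathbb N^d$, let $\varphi_n(x)=\sum_j\varphi_{n,j}x^j$ have real coefficients. Suppose there are constants $C<\infty$, $c_0>0$ and $n_*$ such that, whenever $|n|\ge n_*$,
$$|\varphi_{n,j}|\le C^{|j|}/j!\ \text{ for all }j,\qquad \varphi_n\ge c_0\ \text{ on }[0,L]^d,\qquad \int x^n\varphi_n(x)\,d\mu(x)=0.$$
Then $\mu$ is concentrated at the origin.

*Proof.* Rescale so that $L=1$, and suppose the conclusion fails. We will find indices $n$ for which $x^n\mu$ acts on $\varphi_n$ almost like a non-zero multiple of a point mass.

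*Step 1: reduction to positive coordinates.* For $J\subseteq\{1,\dots,d\}$, let $O_J=\{x:x_i>0\iff i\in J\}$. Choose $J$ maximal such that the restriction of $\mu$ to $O_J$ is non-zero. Then $J\neq\emptyset$. If $n_i\ge1$ on $J$ and $n_i=0$ elsewhere, only $O_J$ contributes to $\int x^n\varphi_n\,d\mu$.

After dropping the other coordinates, we may thus assume that $\mu$ is carried by $(0,1]^d$ and has total variation 1. The hypotheses hold whenever all coordinates of $n$ are large.

Define
$$M(z)=\int x^z\,d\mu(x),\qquad h(\xi)=\log\operatorname*{ess\,sup}_{|\mu|}x^\xi,\quad \xi\in(0,\infty)^d.$$
The function $M$ is analytic where all $\operatorname{Re}z_i>0$, and $|M(z)|\le e^{h(\operatorname{Re}z)}\le1$ there. The function $h$ is finite, convex, positively homogeneous and non-increasing in each coordinate. Fix a point $\xi$ where it is differentiable, and let $b=\nabla h(\xi)$. Then $b\le0$ and $h(\xi)=b\cdot\xi$. Put $M_1(z)=e^{-b\cdot z}M(z)$.

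*Step 2: the bound on $M$ is nearly attained.* We claim that for every $\gamma>0$ there is $k\in\mathbb N^d$ with
$$|M(\ell\xi+k)|\ge e^{\ell\{h(\xi)-\gamma\}}\quad\text{for infinitely many integers }\ell.\tag{3}$$
Suppose not, and let $s=e^{h(\xi)-\gamma}$. Let $\nu_k$ be the image of $x^k\mu$ under $x\mapsto x^\xi$. For $|\zeta|>1$, its Cauchy transform is $\sum_{\ell\ge0}M(\ell\xi+k)\zeta^{-\ell-1}$. This series converges for $|\zeta|>s$, so Stieltjes inversion shows that $\nu_k$ vanishes on $(s,1]$.

Hence $\int_{\{x^\xi>s\}}x^k\,d\mu=0$ for every $k$. By the Weierstrass theorem, $\mu$ vanishes on $\{x^\xi>s\}$. This contradicts the definition of $h$.

*Step 3: a real point near which $M_1$ is almost constant.* Fix $\delta>0$. By differentiability, choose $0<\epsilon<\min_i\xi_i/4$ such that
$$h(\xi+v)\le b\cdot(\xi+v)+\delta\epsilon/2\quad\text{for }\|v\|\le4\epsilon.$$
Take $k$ and $\ell$ from (3) with $\gamma=\delta\epsilon/2$. Put $\rho=\epsilon\ell$ and $z_0=\ell\xi+k$, with $\ell$ so large that $\|k\|\le\rho$ and $3\delta\rho\ge1$. Then
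$$|M_1(z_0)|\ge e^{-\delta\rho/2},\qquad |M_1(z_0+w)|\le e^{\delta\rho/2}\quad\text{for complex }w\text{ with }\|w\|\le3\rho.$$
Let
$$G(w)=M_1(z_0+w)\exp\Big(-\frac{2\delta}{\rho}\sum_iw_i^2\Big).$$
For real $w$ with $\rho\le\|w\|\le3\rho$, we have $|G(w)|\le e^{-\delta\rho}|G(0)|$. The maximum of $|G|$ over $[-3\rho,3\rho]^d$ is therefore attained at a point $w^*$ with $\|w^*\|<\rho$.

Fix a real $w$ with $\|w\|\le2\rho$ and a coordinate $i$. Let $g(\zeta)$ be the value of $G/G(w^*)$ when $\zeta$ is added to $w_i$. On the disc $|\zeta|\le\rho$, we have $|g|\le1$ for real $\zeta$ and $|g|\le e^{3\delta\rho}$ throughout.

In either half-disc, the harmonic measure of the semicircle at $\zeta$ is
$$\frac2\pi\Big|\arg\frac{\rho+\zeta}{\rho-\zeta}\Big|\le\frac{4|\zeta|}{\pi\rho}.$$
Since $\log|g|$ is subharmonic, $|g|\le e^{4/\pi}<4$ on the circle $|\zeta|=1/(3\delta)$. Cauchy's estimate gives $|\partial_iG(w)|\le12\delta|G(w^*)|$.

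For real $v$ with $\|v\|\le\rho$, it follows that $|G(w^*+v)/G(w^*)-1|\le12\delta|v|$. The Gaussian exponent changes by at most $6\delta|v|$ between these two points. With $y=z_0+w^*$, we conclude that
$$\Big|\frac{M_1(y+v)}{M_1(y)}-1\Big|\le e^{18\delta|v|}-1\quad\text{for real }\|v\|\le\rho.\tag{4}$$
Also, $|M_1(y)|\ge|G(w^*)|\ge|G(0)|\ge e^{-\delta\rho/2}$.

*Step 4: contradiction.* Round each coordinate of $y$ up to obtain $n\in\mathbb N^d$. All coordinates of $n$ tend to infinity with $\ell$, so $\sum_j\varphi_{n,j}M(n+j)=0$ for large $\ell$. Divide this equation by $e^{b\cdot n}M_1(y)$ and subtract it from
$$\sum_j\varphi_{n,j}e^{b\cdot j}=\varphi_n(e^{b_1},\dots,e^{b_d})\ge c_0.$$
This gives
$$c_0\le\sum_j\frac{C^{|j|}}{j!}\,e^{b\cdot j}\Big|\frac{M_1(n+j)}{M_1(y)}-1\Big|.$$
By (4), the terms with $|j|\le\rho-1$ contribute at most
$$\sum_j\frac{C^{|j|}}{j!}\big(e^{18\delta(|j|+d)}-1\big)=\exp(18\delta d+dCe^{18\delta})-e^{dC}.$$
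For the remaining terms, $|M|\le1$ gives
$$e^{b\cdot j}|M_1(n+j)/M_1(y)|\le e^{-b\cdot n+\delta\rho/2}\le e^{C'\ell},$$
where $C'$ does not depend on $\ell$ or $j$. They contribute at most $(1+e^{C'\ell})\sum_{r>\epsilon\ell-1}(dC)^r/r!$, which tends to zero as $\ell\to\infty$. Letting $\ell\to\infty$ along (3), and then $\delta\downarrow0$, gives $c_0\le0$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

### B.1. Episodes as a function of cumulative exposure

Let $\Pi$ be a unit-rate Poisson process independent of $D$, and put $\Xi(x)=D_1+\dots+D_{\Pi(x)}$. By Assumptions 1–2, $N^{a,\eta}$ has the law of $t\mapsto\Xi(\int_0^t\eta Z^a)$, with $\Xi$ independent of $Z^a$.

For $n\in\mathbb N^d$, let $\pi_n(x)$ be the probability that $\Xi$ has increments $n_1,\dots,n_d$ over consecutive intervals of lengths $x_1,\dots,x_d$, starting at zero. If these intervals contain $n_i+j_i$ contacts, there are $(n+j)!/(n!\,j!)$ compatible words. Let $a_{n,j}$ be their average probability divided by $q_{|n|}$. By Assumption 4, $a_{n,0}=1$ and $0\le a_{n,j}\le\kappa^{|j|}$. Summing over $j$ gives
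$$\pi_n(x)=\frac{q_{|n|}}{n!}\,x^nf_n(x),\qquad f_n(x)=e^{-\sum_ix_i}\sum_ja_{n,j}\frac{x^j}{j!}.$$
Thus $f_n(x)=\sum_jf_{n,j}x^j$ is entire, with
$$|f_{n,j}|\le(1+\kappa)^{|j|}/j!,\qquad f_n(x)\ge e^{-|x|}\quad\text{for }x\ge0.\tag{5}$$

For scalar $x\ge0$ and $k\ge1$, we also have
$$e^{-x}\,\frac{q_kx^k}{k!}\le P\{\Xi(x)\ge k\}\le e^{\kappa x}\,\frac{q_kx^k}{k!}.\tag{6}$$
The lower bound follows from (5). For the upper bound, the $k$th one in $D$ lies at position $k+j$ with probability at most $\binom{k+j}{j}\kappa^jq_k$. Multiply by $P\{\Pi(x)\ge k+j\}\le x^{k+j}/(k+j)!$ and sum over $j$.

### B.2. The placebo arm

Let $u_k=E[U^k]>0$. By (6) and $U\le B$, $F_{0,k}(t)$ lies between $e^{-B}$ and $e^{\kappa B}$ times $q_ku_k\Lambda(t)^k/k!$. Therefore
$$e^{-(1+\kappa)B}\Lambda(t)^k\le\frac{F_{0,k}(t)}{F_{0,k}(\tau)}\le e^{(1+\kappa)B}\Lambda(t)^k.\tag{7}$$
Taking $k$th roots proves (i).

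Now consider a second model, marked by tildes, that satisfies Assumptions 1–5 and has the same observed law. Take the two models to be independent, and enlarge $B$ and $\kappa$ to serve both. By (i), $\tilde\Lambda=\Lambda$.

Because $\Lambda$ is continuous, every $x\in(0,\infty)^d$ with $|x|<1$ is its vector of increments over some consecutive intervals starting at zero. Equality of the placebo laws gives $E[\pi_n(Ux)]=E[\tilde\pi_n(\tilde Ux)]$ on this open set. Both sides are entire, since $U$ and $\tilde U$ are bounded. Writing $\pi_n(x)=\sum_kc_{n,k}x^k$ and comparing coefficients, we obtain
$$c_{n,k}\,u_{|k|}=\tilde c_{n,k}\,\tilde u_{|k|}\quad\text{for all }n,k\in\mathbb N^d.\tag{8}$$

### B.3. The vaccine arm

Fix $0=t_0<\dots<t_d=\tau$, and let $X_i=\int_{t_{i-1}}^{t_i}Z^1$. We claim that
$$\tilde UX\ \text{ and }\ U\tilde X\ \text{ have the same law.}\tag{9}$$
Let $\mu$ be the difference of these two laws. It is a signed measure on $[0,B^2]^d$ with moments $\tilde u_{|k|}E[X^k]-u_{|k|}E[\tilde X^k]$. Equality of the vaccine-arm laws and (8) give
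$$0=E[\pi_n(X)]-E[\tilde\pi_n(\tilde X)]=\sum_k\frac{c_{n,k}}{\tilde u_{|k|}}\int x^k\,d\mu.$$
Only indices $k=n+j$ contribute, and $c_{n,n+j}=q_{|n|}f_{n,j}/n!$. Hence $\int x^n\varphi_n\,d\mu=0$ for all $n$, where
$$\varphi_n(x)=\sum_jf_{n,j}\,\frac{\tilde u_{|n|}}{\tilde u_{|n|+|j|}}\,x^j.$$

We check the other hypotheses of Lemma 1. By the Cauchy–Schwarz inequality, $\tilde u_{r+1}/\tilde u_r$ is non-decreasing in $r$. It starts at $\tilde u_1>0$ and converges to $\bar u=\operatorname{ess\,sup}\tilde U$. By (5), the coefficients of $\varphi_n$ are therefore at most $\{(1+\kappa)/\tilde u_1\}^{|j|}/j!$ in absolute value. This also justifies exchanging the sum and the integral. Furthermore, by dominated convergence,
$$\sup_{x\in[0,B^2]^d}|\varphi_n(x)-f_n(x/\bar u)|\le\sum_j\frac{\{(1+\kappa)B^2\}^{|j|}}{j!}\Big|\frac{\tilde u_{|n|}}{\tilde u_{|n|+|j|}}-\bar u^{-|j|}\Big|\longrightarrow0$$
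as $|n|\to\infty$. By (5), $\varphi_n\ge\frac12e^{-dB^2/\bar u}$ on the cube for all large $|n|$.

Lemma 1 shows that $\mu$ is concentrated at the origin. Its total mass is zero, so $\mu=0$, which proves (9).

### B.4. Counterfactual laws and individual waning

Refine the partition so that $\eta$ takes a constant value $\eta_i$ on the $i$th interval, and write $\eta^k=\prod_i\eta_i^{k_i}$. The probability that $N^{1,\eta}$ has increments $n$ is $\sum_kc_{n,k}\,\eta^kE[X^k]$. By (8) and (9),
$$\tilde c_{n,k}E[\tilde X^k]=c_{n,k}\frac{u_{|k|}}{\tilde u_{|k|}}E[\tilde X^k]=c_{n,k}E[X^k].$$
The probability is thus the same in both models. For $N^{0,\eta}$, the same conclusion follows from (8) and $\tilde\Lambda=\Lambda$. The partition can be refined arbitrarily, which proves (ii).

For (iii), (9) holds for the pair $X=(\int_{I_1}Z^1,\int_{I_2}Z^1)$. The ratio $\Psi$ is unchanged when this pair is multiplied by a positive number. For every Borel set $H\subseteq[0,\infty]$, we therefore have
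$$P(\tilde U>0)\,P(X\ne0,\Psi\in H)=P(U>0)\,P(\tilde X\ne0,\tilde\Psi\in H).$$
Dividing by the same identity with $H=[0,\infty]$ proves (iii). ∎

## Appendix C. Proof of Proposition 1

For $0<r<r'$, let $\sigma$ equal zero with probability $r/r'$ and otherwise be exponential with rate $r$. Define $J_{r,r'}(t)=r'1\{t\ge\sigma\}$, which describes an abrupt loss of complete protection. Under this intensity, the time of the first contact has Laplace transform
$$\Big\{\frac r{r'}+\Big(1-\frac r{r'}\Big)\frac r{r+s}\Big\}\frac{r'}{r'+s}=\frac r{r+s}.$$
It is thus exponential with rate $r$, whereas $E[J_{r,r'}(t)]=r'-(r'-r)e^{-rt}$.

Let $r_0=1$ and $r_1=1/2$. In each case below, the reference model has $Z^a\equiv r_a$, so its per-contact effect is $1/2$. The alternative has the same observed law and violates only the named assumption. All models have $D_1=1$, so (1) remains valid, and all satisfy Assumption 4(ii) with $\kappa=1$.

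*Without Assumption 4(i).* Let $D=(1,0,0,\dots)$ in both models, so that only the first contact is recorded. In the alternative, replace $Z^1$ by $J_{1/2,1}$. Then $E[Z^1(t)]>1/2$ for all $t>0$.

*Without Assumption 2.* Let $D$ equal $(1,0,0,\dots)$ or $(1,1,1,\dots)$ with equal probabilities. Make the same replacement among participants of the first type only. Again $E[Z^1(t)]>1/2$ for all $t>0$.

*Without Assumption 3.* The reference has $D\equiv1$. In the alternative, let $D_2,D_3,\dots$ be independent Bernoulli$(1/2)$ variables and let $Z^a=J_{r_a,2r_a}$. The first episode is exponential with rate $r_a$, and later episodes arrive at rate $r_a$. Hence $N$ is Poisson with rate $r_a$ in both models. However, for $t>0$,
$$\frac{E[Z^1(t)]}{E[Z^0(t)]}=\frac12\cdot\frac{2-e^{-t/2}}{2-e^{-t}}<\frac12.$$

*Without Assumption 5.* The reference has $D\equiv1$. In the alternative, let $Z^a(t)=Vr_ae^{r_at}$ with $V$ standard exponential, and let the $D_k$ be independent Bernoulli$(1/k)$ variables. We use the classical equivalence of gamma mixing and linear contagion (Feller, 1943).

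Given a history with $k$ contacts by time $t$, the conditional mean of $V$ is $(k+1)e^{-r_at}$. Contacts therefore have intensity $(k+1)r_a$, and the next one is recorded with probability $1/(k+1)$. The episode process has constant intensity $r_a$ and is thus Poisson. However, $E[Z^1(t)]/E[Z^0(t)]=\frac12e^{-t/2}<\frac12$ for $t>0$.

In every case, (1) differs from $1/2$ on every interval. ∎

## Appendix D. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\Phi_k(y)=P\{\Xi(Uy)\ge k\}$ and $Y_t=\int_0^tR\lambda\in[0,1]$. By Assumptions 2 and 6,
$$F_{0,k}(s)=\Phi_k(\Lambda(s)),\qquad F_{1,k}(t)=E[\Phi_k(Y_t)].$$
Since $\Lambda$ maps onto $[0,1]$, we have $|\sum_k\beta_k\Phi_k(y)-y|\le\Delta(\beta)$ for all $y\in[0,1]$. Substituting $Y_t$ and taking expectations gives (2).

Next, let a finite signed measure on $[0,1]$ annihilate $\Phi_k$ for all $k\ge1$. It then annihilates
$$\Phi_n(y)-\Phi_{n+1}(y)=\frac{q_nu_n}{n!}\,y^n\varphi_n(y),\qquad\varphi_n(y)=\frac{E[U^nf_n(Uy)]}{u_n},\quad n\ge1.$$
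By (5), $\varphi_n\ge e^{-B}$ on $[0,1]$, and its $j$th coefficient is at most $\{(1+\kappa)B\}^j/j!$ in absolute value. By Lemma 1, the measure is concentrated at zero, so it annihilates the function $y$. By the Hahn–Banach and Riesz representation theorems, $y$ lies in the uniform closure of the span of the $\Phi_k$. ∎

*Proof of Proposition 3.* For an empirical distribution function based on $n$ observations, $P(\sup|\widehat F-F|>\epsilon)\le2e^{-2n\epsilon^2}$ (Massart, 1990). Condition on the arm sizes and apply this to the time of each episode in each arm. Since $\sum_{a,k}\alpha/\{2k(k+1)\}=\alpha$, with probability at least $1-\alpha$ we have $\sup_t|\widehat F_{a,k}(t)-F_{a,k}(t)|\le\epsilon_{a,k}$ for all $a$ and $k$.

On this event, (7) gives $\Lambda^-\le\Lambda\le\Lambda^+$. Consequently $\Delta(\beta)+\sum_k|\beta_k|\epsilon_{1,k}\le W(\beta)$, and (2) gives the coverage statement.

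For the width, fix $\beta$ and $k$. By the Glivenko–Cantelli theorem and (7), the $k$th terms defining $\Lambda^-$ and $\Lambda^+$ converge uniformly w.p. 1. Their limits are at least $e^{-2c/k}\Lambda$ and at most $e^{2c/k}\Lambda$, respectively. Hence
$$\limsup W(\beta)\le\Delta(\beta)+(e^{2c/k}-1)\quad\text{w.p. 1},$$
where the last term is absent if $\Lambda$ is known. Let $k\to\infty$, and take a sequence of weights with $\Delta(\beta)\to0$, which exists by Proposition 2. ∎
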